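# Tight Trade-offs between Refinement Rounds and Kernel Evaluations for Nyström Based Kernel SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

A refined Nyström method trains a kernel SVM on a few landmarks, uses the dual solution to choose further landmarks, and trains again. We determine how much refinement can save as a function of the number $r$ of rounds. Let $\lambda$ be the regularization parameter, $p$ an upper bound on the optimal objective and $\delta p$ the required accuracy, and put $N=p/(\lambda\delta)$ and $D=1/(\lambda\delta)$. For $r$ up to order $N^{1/3}$, the optimal worst-case number of landmarks is $N+D/r^2$ and the optimal number of kernel evaluations is $ND+D^2/r^4$, up to logarithmic factors. Within a polylogarithmic factor of $N^{1/3}$ rounds, the second terms disappear, however large they were. Repeated sampling from the dual solution attains the landmark bound. A second algorithm, which reuses one block of the kernel matrix without overfitting it, attains the evaluation bound. The lower bounds hold for all randomized algorithms with black-box access to the kernel. In particular, a two-step method is essentially no better than a one-step method in the worst case, while many steps can give polynomial savings.

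---

The cost of a kernel SVM is governed by its kernel matrix. The Nyström method (Williams and Seeger, 2001) computes only the columns of a few landmark examples. Landmarks are usually chosen without regard to the labels, although the classifier depends only on its support vectors. Hsieh et al. (2014) and Li et al. (2016) therefore compute a rough dual solution first and let it guide a second choice of landmarks. In the method of Li et al., the first step is itself a Nyström SVM with a reduced margin, and the new landmarks are sampled in proportion to its dual variables.

Their goal is to close the gap to the exact SVM with one extra round of training. Their analysis covers only the first step, under incoherence and restricted eigenvalue conditions. It leaves open what the second step gains, what further steps would gain, and whether the dual solution is the best guide.

In this paper, we answer these questions in the minimax sense, with no spectral assumption. With $N$ and $D$ as above, and up to powers of $\log D$, the optimal costs are as follows.

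| Rounds | Landmarks | Kernel evaluations |
|---|---|---|
| $r=O(1)$ | $D$ | $D^2$ |
| $r\le cN^{1/3}$ | $N+D/r^2$ | $ND+D^2/r^4$ |
| $r\ge N^{1/3}\log^C D$ | $N$ | $ND$ |

Refinement can thus save a factor $D/N=1/p$, which is large when the kernel suits the task. Obtaining the whole saving takes about $\min\{p^{-1/2},N^{1/3}\}$ rounds for landmarks and $\min\{p^{-1/4},N^{1/3}\}$ rounds for kernel evaluations.

Our contributions are: (i) a proof that dual-guided refinement, with a randomized margin and accumulated landmarks, is nearly optimal; (ii) an algorithm that attains the $1/r^4$ law; and (iii) matching lower bounds that allow arbitrary entry queries and dense outputs.

## Related Work

We review work on landmark selection, on the query complexity of kernel methods, and on acceleration.

For data with margin $\gamma$, Balcan et al. (2006) showed that $O(1/(\epsilon\gamma^2))$ random landmarks give error $\epsilon$. Under spectral decay, leverage scores need fewer landmarks than uniform sampling (Rudi et al., 2015; Della Vecchia et al., 2024). At the other extreme, greedy methods add one landmark per round (Keerthi et al., 2006), and $O(1/\gamma^2)$ sequentially chosen examples suffice (Gärtner and Jaggi, 2009; Cotter et al., 2013). The two margin bounds correspond to our $D$ and $N$. We determine the curve between them.

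Lower bounds on kernel evaluations were proved by Cesa-Bianchi et al. (2015) and Fernandez et al. (2019). They do not measure adaptivity.

The exponent $1/3$ has precedents in other models. Ball acceleration minimizes a maximum of convex functions in $\tilde O(\epsilon^{-2/3})$ data passes, with a matching oracle lower bound (Carmon et al., 2021; see also Asi et al., 2021). The deterministic matrix-vector complexity of linear separation is $\tilde\Theta(\gamma^{-2/3})$ (Kornowski and Shamir, 2024; Karmarkar et al., 2026). These results anticipate the location of our threshold for hard margins. They do not give the cost of using fewer rounds, which is our main subject.

We borrow several techniques. Orthogonal gradients explain the acceleration of subspace minimization (Drori and Taylor, 2020), and smoothed duals appear in totally corrective boosting (Warmuth et al., 2008). Our second algorithm builds on minibatch proximal methods and their stability analysis (Wang et al., 2017; Chadha et al., 2022). Its reuse of a sample rests on the principle behind Clarkson (1995), that inactive constraints do not affect a solution. The lower bound combines the chain instances of convex optimization with pointer chasing (Nisan and Wigderson, 1993).

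## The Problem and Proposed Algorithms

### Preliminaries and Motivation

Let $(\mathbf x_i,y_i)$, $i\in[n]$, be examples with labels $\pm1$, and let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)\le1$. Put $z_i=y_i\kappa(\mathbf x_i,\cdot)$ and write $\operatorname{avg}$ for the average over $i\in[n]$. The SVM objective is

$$P(w)=\operatorname{avg}\,(1-\langle w,z_i\rangle)_++\frac\lambda2\|w\|^2,$$

with minimizer $w_*$ and minimum $P_*\le1$.

An algorithm is given the labels and the promise $P_*\le p$, where $p\le1$. It accesses the inputs only through the kernel matrix, in $r$ batches of queries, each of which may depend on earlier answers. It must output $\alpha\in\mathbb R^n$ such that, with probability at least $2/3$,

$$P\Big(\sum_i\alpha_iz_i\Big)\le P_*+\delta p. \tag{1}$$

Let $M_r$ be the least number of columns (landmarks), and $Q_r$ the least number of entries, that suffice for all $n$, kernels and data. Other computation is not counted, and convex subproblems are solved exactly.

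Throughout, $c$ and $C$ denote small and large absolute constants. We assume $\lambda\le cp$ and $\delta\le c$, and set

$$N=\frac p{\lambda\delta},\qquad D=\frac1{\lambda\delta}.$$

The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log D$ and nothing that depends on $n$.

**Stages.** A *stage* with parameters $(\lambda,p,\beta)$ reduces the excess $P-P_*$ from at most $4\beta p$ to at most $\beta p$. Both algorithms start from $w=0$ and run the following stages:

- $(2^j\lambda,2^jp,1)$ for $j=\lceil\log_2(1/p)\rceil,\dots,0$;
- then $(\lambda,p,4^{-j})$ for $j=1,2,\dots$, until $4^{-j}\le\delta/10$.

The promise holds in every stage, since multiplying $\lambda$ by $2^j$ multiplies $P_*$ by at most $2^j$. Each stage supplies the hypothesis of the next, since halving $\lambda$ cannot increase $P$. There are $O(\log D)$ stages. Within a stage, $\lambda$ and $p$ denote its own parameters, which satisfy $p/(\lambda\beta)=O(N)$ and $1/(\lambda\beta)=O(D)$.

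**A randomly reduced margin.** The dual variable of the hinge loss gives no warning that an example is about to become a support vector. We obtain such a warning by randomizing the reduced margin of Li et al. Let $L=\lceil\log_2(2/p)\rceil$ for the original $p$, and put $\tau=\beta/100$ and $\eta=\tau/L$. Let $\theta$ equal $\theta_j=1-\tau+j\eta$ with probability $2^{-j-1}$, for $j\ge0$. Define

$$\ell(u)=\mathbb E(\theta-u)_+,\qquad R(w)=\operatorname{avg}\ell(\langle w,z_i\rangle),\qquad F(w)=R(w)+\frac\lambda2\|w\|^2 .$$

Call $a$ a *dual weight* at $u$ if $-a\in\partial\ell(u)$, that is, if $\Pr(\theta>u)\le a\le\Pr(\theta\ge u)$.

**Lemma 1.**

(a) *For all $w$, $(1-\tau)^2P(w/(1-\tau))\le F(w)\le P(w)+\tau p$.*

(b) *If $w$ minimizes $F$ over a subspace with projector $\Pi$, there are dual weights $a_i$ at $\langle w,z_i\rangle$ with $\lambda w=\Pi\operatorname{avg}a_iz_i$. They satisfy $\operatorname{avg}a_i\le2F(w)/(1-\tau)$.*

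(c) *If $a,a'$ are dual weights at $u,u'$, then $\ell(u)-\ell(u')+a'(u-u')\ge\eta(a'-4a)_+$.*

The proofs of Lemmas 1, 2, 4 and 5 are in the supplement.

### A Repeatedly Refined Nyström Based Kernel SVM

Minimizing $F$ over the span of the landmarks is a linear problem in the Nyström features, and requires only the landmarks' columns. A stage of **Algorithm 1** has integer parameters $b,s\ge1$.

1. Add $bs$ independent uniform examples to the landmarks.
2. For $t=0,\dots,2s$, let $V_t$ be the span of all current landmarks. Compute the minimizer $w_t$ of $F$ on $V_t$ and its dual weights $a^t$. Add $b$ independent examples, drawn with probabilities proportional to $a_i^t$.

After the last stage, the algorithm returns the minimizer of $P$ on the span of all landmarks.

### Refinement with a Recycled Block

The uniform landmarks are the expensive part of Algorithm 1. The second algorithm avoids their full columns and relies on the square block of kernel values among them.

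For $\omega=(i,j)$, define a probability, a slack and a loss by

$$\nu(\omega)=2^{-j-1}/n,\qquad\Delta_\omega(w)=\langle w,z_i\rangle-\theta_j,\qquad f_\omega=(-\Delta_\omega)_+ .$$

Then $R=\sum_\omega\nu(\omega)f_\omega$. A *sample of intensity $m$* contains each $\omega$ with an independent Poisson multiplicity of mean $m\nu(\omega)$.

A stage of **Algorithm 2** has an integer parameter $s\ge2$. Put $h=1/s$ and $m=8h^2/(\lambda\eta)$. Draw one sample $U$ of intensity $m$. Let $w_0=v_0$ be the input vector, and let $B_0=\emptyset$. For $t=1,\dots,4s$, draw a new sample $S_t$ of intensity $sm$ and set

$$\begin{aligned}
W_t&=B_{t-1}\cup\{\omega:\Delta_\omega(w_{t-1})\le2\eta\},\\
\widehat R_t&=\frac1{sm}\sum_{\omega\in S_t\cap W_t}f_\omega+\frac1m\sum_{\omega\in U\setminus W_t}f_\omega,\\
v_t&=\arg\min_v\ \widehat R_t\big((1-h)w_{t-1}+hv\big)+\frac\lambda2\|v-(1-h)v_{t-1}\|^2,\\
w_t&=(1-h)w_{t-1}+hv_t,\\
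B_t&=B_{t-1}\cup\{\omega\notin W_t:\Delta_\omega(w_t)\le0\}.
\end{aligned}$$

The stage returns $w_{4s}/(1-\tau)$. The sets $W_t$ and $B_t$ are implicit, and membership is tested only for sampled points.

The new samples handle the points that are expected to be active, and $U$ guards against the others. Once a point has become active unexpectedly, it enters $B_t$, and $U$ is never consulted about it again.

## A Theoretical Analysis

We analyze the two algorithms, prove the lower bounds, and then collect the results in Theorem 1.

### The Number of Landmarks

We use a standard bound on the Nyström residual (cf. Rudi et al., 2015).

**Lemma 2.** *Draw $b$ independent indices from a distribution $q$ on $[n]$. Let $\zeta$ be the supremum of $\sum_iq_i\langle e,z_i\rangle^2$ over vectors $e$ of norm at most $1$ that are orthogonal to the sampled vectors. Then $\mathbb E\zeta\le21\log(eb)/b$.*

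Consider a stage of Algorithm 1 whose initial span $V$ satisfies $\min_VP\le P_*+4\beta p$. Let $d$ be the component of $w_*$ orthogonal to $V$. Strong convexity gives $\|d\|^2\le8\beta p/\lambda$. Let $\mathcal E$ be the minimum of $P-P_*$ on the final span. By Lemma 1(a),

$$(1-2\tau)(P_*+\mathcal E)\le F(w_t)\le P_*+4\beta p+\tau p. \tag{2}$$

Hence $\bar a_t:=\operatorname{avg}a^t_i\le13p$ by Lemma 1(b), and the nonincreasing sequence $F(w_t)$ falls by at most $5\beta p$ in total. For $1\le t\le2s$, let $\chi_t$ indicate the event $F(w_{t-1})-F(w_t)\le5\beta p/s$. At least $s$ of these indicators equal $1$.

With $\Pi_t$ the projector onto $V_t$, the vector

$$g_t=-(I-\Pi_t)\operatorname{avg}a_i^tz_i$$

is a subgradient of $F$ at $w_t$ and is orthogonal to $V_t$.

The key observation is that a round with little progress changes the dual solution little. The landmarks just sampled therefore also serve the new dual solution. Put $c_i=(a_i^t-4a_i^{t-1})_+\in[0,1]$. Since $g_t\perp w_{t-1}-w_t$, Lemma 1(c) gives

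$$\eta\operatorname{avg}c_i\le F(w_{t-1})-F(w_t).$$

Thus $\chi_t=1$ implies $\operatorname{avg}c_i\le\mu:=500Lp/s$.

Let $\zeta_{t-1}$ and $\zeta_U$ be the quantities of Lemma 2 for the sample drawn from $a^{t-1}$ and for the uniform sample. Take the inner product of $g_t$ with a unit vector orthogonal to $V_t$, and use $a_i^t\le4a_i^{t-1}+c_i$ and Cauchy–Schwarz. This gives

$$\chi_t\|g_t\|\le52p\sqrt{\zeta_{t-1}}+\min\{\mu,\sqrt{\mu\zeta_U}\}. \tag{3}$$

Let $\widehat g_t$ be the average of $-\bar a_t(I-\Pi_t)z_i$ over the $b$ indices drawn from $a^t$. Given the earlier draws, which determine $\chi_t$, it has mean $g_t$ and second moment at most $\|g_t\|^2+(13p)^2/b$. With $\Lambda=L+\log(ebs)$, Lemma 2 and (3) yield

$$\mathbb E\,\chi_t\|\widehat g_t\|^2\le C\Lambda^2p^2\Big(\frac1b+\min\Big\{\frac1{s^2},\frac1{pbs^2}\Big\}\Big). \tag{4}$$

By (2), Lemma 1(a) and convexity,

$$(1-2\tau)\mathcal E-3\tau p\le F(w_t)-F(w_*)\le\langle g_t,w_t-w_*\rangle=-\langle g_t,d\rangle .$$

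Multiply by $\chi_t$, sum over $t$, and take expectations. The vectors $\widehat g_t\in V_{t+1}\cap V_t^\perp$ are mutually orthogonal, so

$$s(1-2\tau)\mathbb E\mathcal E-6s\tau p\le-\mathbb E\Big\langle\sum_t\chi_t\widehat g_t,d\Big\rangle\le\|d\|\Big(\sum_t\mathbb E\,\chi_t\|\widehat g_t\|^2\Big)^{1/2}.$$

Substituting (4), we obtain

$$\frac{\mathbb E\mathcal E}{\beta p}\le0.07+C\Lambda\Big(\frac N{bs}+\min\Big\{\frac N{s^3},\frac D{bs^3}\Big\}\Big)^{1/2}. \tag{5}$$

The right side can be made at most $1/2$ in two ways. One is to take $bs=\tilde O(N)$ and $s=\tilde O(N^{1/3})$. The other, for any smaller $s$, is to take $bs=\tilde O(N+D/s^2)$. The stage then succeeds with probability at least $1/2$.

Adding landmarks never increases the minimum of $P$. Repeating each stage $O(\log\log D)$ times therefore makes all stages succeed with probability at least $0.9$. Each execution uses $2s+2$ rounds and at most $4bs$ landmarks. This proves the following.

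**Proposition 1.** *For every $s\ge1$, Algorithm 1 achieves (1) with probability at least $0.9$, using $\tilde O(s)$ rounds and $\tilde O(N+D/s^2)$ landmarks. It also does so with $\tilde O(N^{1/3})$ rounds and $\tilde O(N)$ landmarks.*

### The Number of Kernel Evaluations

The iterates of Algorithm 2 depend on $U$. Nevertheless, the part of $U$ that is still in use behaves exactly like a new sample.

**Lemma 3.** *Conditionally on $w_0$, $S_1,\dots,S_{t-1}$ and $v_1,\dots,v_{t-1}$, the multiplicities in $U$ of the points outside $B_{t-1}$ are independent Poisson variables with their original means.*

*Proof.* Fix $w_0$, the samples $S_k$, and possible values of $v_1,\dots,v_{t-1}$. These determine $w_k$, $W_k$ and $B_k$ for $k<t$.

Whether $v_k$ minimizes its convex objective is a local property. The objective has finitely many terms, and those with $\Delta_\omega(w_k)>0$ vanish near $v_k$. Every other term contributed by $U$ has $\omega\in B_k$. The event that the algorithm produces the fixed values therefore depends only on the multiplicities in the fixed set $B_{t-1}$. These are independent of the remaining multiplicities. ∎

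Consider a stage with $\mathbb EP(w_0)\le P_*+4\beta p$, and let $w^\circ$ minimize $F$. Since $\Pr(\theta\ge u-2\eta)\le8\Pr(\theta>u)$, Lemma 1 gives

$$\nu\{\omega:\Delta_\omega(w^\circ)\le2\eta\}\le17p,\qquad\mathbb EF(w_0)-F(w^\circ)\le4.03\beta p. \tag{6}$$

Define the mass of points that are active at $w_t$ but far from active at $w$:

$$\sigma_t(w)=\nu\{\omega:\Delta_\omega(w_t)\le0,\ \Delta_\omega(w)>2\eta\}.$$

**One iteration.** Condition as in Lemma 3. Then $\widehat R_t=\sum_\omega K_\omega f_\omega/m_\omega$, where $m_\omega=sm$ on $W_t$, $m_\omega=m$ elsewhere, and the $K_\omega$ are independent Poisson variables of mean $m_\omega\nu(\omega)$. For nonnegative functions $\psi_\omega$, the Poisson distribution satisfies

$$\mathbb E\sum_\omega\frac{K_\omega}{m_\omega}\psi_\omega(K)=\sum_\omega\nu(\omega)\,\mathbb E\psi_\omega(K+\mathbf 1_\omega). \tag{7}$$

Let $w_t^\omega$ be the iterate obtained with one extra copy of $\omega$. It equals $w_t$ if $\Delta_\omega(w_t)\ge0$. In every case, we have added an $(h/m_\omega)$-Lipschitz convex function of $v$ to a $\lambda$-strongly convex one. Hence $\|w_t^\omega-w_t\|\le h^2/(\lambda m_\omega)$, which is $h\eta/8$ on $W_t$ and $\eta/8$ elsewhere. By (6) and (7),

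$$\mathbb E\big[R(w_t)-\widehat R_t(w_t)\big]\le\frac{h\eta}8\big(17p+\mathbb E\sigma_t(w^\circ)\big)+\frac\eta8\mathbb E\sigma_t(w_{t-1}). \tag{8}$$

Optimality of $v_t$ provides $-G_t\in\partial\widehat R_t(w_t)$ with $hG_t=\lambda(v_t-(1-h)v_{t-1})$. Comparing each hinge with its tangent gives, for any $w$,

$$\widehat R_t(w)\ge\widehat R_t(w_t)-\langle G_t,w-w_t\rangle+\sum_\omega\frac{K_\omega}{m_\omega}\mathbf 1[\Delta_\omega(w_t)<0]\,(\Delta_\omega(w))_+ . \tag{9}$$

Suppose $(i,j)$ is counted in $\sigma_t(w)$. Then $\omega'=(i,j+1)$ has half its mass, and satisfies $\Delta_{\omega'}(w)>\eta$ and $\Delta_{\omega'}(w_t^{\omega'})\le-\eta+\eta/8<0$. By (7), for fixed $w$ the last sum in (9) has expectation at least $(\eta/2)\mathbb E\sigma_t(w)$.

Apply (9) to $w_{t-1}$ and $w^\circ$ with weights $1-h\ge1/2$ and $h$. At these two points $\widehat R_t$ is unbiased. Taking expectations and using (8),

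$$\mathbb E\Big[R(w_t)+h\langle G_t,v_t-w^\circ\rangle+\frac\eta8\big(\sigma_t(w_{t-1})+h\sigma_t(w^\circ)\big)\Big]\le(1-h)R(w_{t-1})+hR(w^\circ)+3h\eta p .$$

Expanding $hG_t=\lambda hv_t+\lambda(1-h)(v_t-v_{t-1})$ gives

$$h\langle G_t,v_t-w^\circ\rangle\ge\frac\lambda2\Big(h\|v_t\|^2-h\|w^\circ\|^2+\|v_t-w^\circ\|^2-(1-h)\|v_{t-1}-w^\circ\|^2\Big).$$

Also $\|w_t\|^2\le(1-h)\|w_{t-1}\|^2+h\|v_t\|^2$. Remove the conditioning and put $\Phi_t=F(w_t)-F(w^\circ)+\frac\lambda2\|v_t-w^\circ\|^2\ge0$. We have shown that

$$\mathbb E\Phi_t+\frac\eta8\mathbb E\big[\sigma_t(w_{t-1})+h\sigma_t(w^\circ)\big]\le(1-h)\mathbb E\Phi_{t-1}+3h\eta p. \tag{10}$$

**Accuracy.** Strong convexity and (6) give $\mathbb E\Phi_0\le9\beta p$. Thus $\mathbb E\Phi_{4s}\le9e^{-4}\beta p+3\eta p\le\beta p/5$. By Lemma 1(a), the output has expected objective at most

$$(P_*+\tau p+\beta p/5)/(1-\tau)^2\le P_*+\beta p.$$

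Every stage therefore meets its goal in expectation. By Markov's inequality, (1) holds at the end with probability at least $0.9$.

**Cost.** Summing (10) gives

$$\sum_{t=1}^{4s}\mathbb E\big[\sigma_t(w_{t-1})+h\sigma_t(w^\circ)\big]=O(Lp). \tag{11}$$

We also have $\mathbb E\sigma_0(w^\circ)=O(Lp)$. Indeed, optimality of $w^\circ$ and the same shift $j\mapsto j+1$ give

$$F(w_0)-F(w^\circ)\ge\sum_{\omega:\Delta_\omega(w^\circ)>0}\nu(\omega)f_\omega(w_0)\ge\frac\eta2\sigma_0(w^\circ).$$

Since $\Pr(\theta\ge u-2\eta)\le4\Pr(\theta\ge u)$, (6) implies

$$\nu(W_t)\le\sum_{1\le k<t}\sigma_k(w_{k-1})+4\big(17p+\sigma_{t-1}(w^\circ)\big).$$

Hence $\mathbb E\sum_t|S_t\cap W_t|=O(s^2mLp)=\tilde O(N)$.

By (7), the expected number of points in $U\setminus W_t$ with $\Delta_\omega(w_t)\le0$ is at most $m\,\mathbb E\sigma_t(w_{t-1})$. By (11), these expectations also sum to $\tilde O(N)$.

Let $\mathcal A$ contain both kinds of points, over all stages. Every iterate is a linear combination of examples in $\mathcal A$. Let $\mathcal Z$ contain all sampled points. Then $\mathbb E|\mathcal A|=\tilde O(N)$ and $\mathbb E|\mathcal Z|=\tilde O(D)$, and the samples $U$ have expected total size $\tilde O(D/s^2)$. Abort if any of these three sizes exceeds $30$ times its expectation bound. This has probability at most $0.1$.

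The algorithm needs only entries in $\mathcal A\times\mathcal Z$ and in the blocks $U\times U$. An iteration takes two rounds, one to test membership in $W_t$ and one to form the subproblem. Moreover, $\mathcal Z$ does not depend on the kernel. One can therefore draw it in advance and query its Gram matrix, or its columns, in a single round.

**Proposition 2.** *For every $s\ge2$, Algorithm 2 achieves (1) with probability at least $0.8$, using $\tilde O(s)$ rounds and $\tilde O(ND+D^2/s^4)$ kernel evaluations. Its output has $\tilde O(N)$ support vectors. In addition, $M_1=\tilde O(D)$ and $Q_1=\tilde O(D^2)$.*

Beyond the threshold, we instead run Algorithm 1 on a subsample.

**Lemma 4.** *Let $0<\tau\le1/3$. Let $\widehat P$ be the SVM objective on $n'\ge3$ independent uniform examples, where $n'/\log^3n'\ge1/(\lambda\tau)$. With probability at least $0.9$, we have $\min\widehat P\le40p$, and every $w$ with $\widehat P(w)\le\min\widehat P+\tau p$ satisfies $P(w/(1-\tau))\le P_*+C\tau p$.*

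Take $\tau=\delta/C$, and apply Proposition 1 to the subsample with promise $\min\{1,40p\}$ and accuracy $\tau p$. Each column now has $\tilde O(D)$ entries. Thus $\tilde O(N^{1/3})$ rounds and $\tilde O(ND)$ kernel evaluations suffice.

### Lower Bounds

The hard instances hide the important examples along paths of a random permutation $\pi$ of $[m]$. Call $1,\dots,k$ the *starts*. Given an integer $T\ge1$, a start $s$ is *clean* if none of $\pi(s),\dots,\pi^{2T}(s)$ is a start. The paths $s,\pi(s),\dots,\pi^{2T}(s)$ of clean starts are simple and pairwise disjoint. A set $H$ *catches* $s$ if $s$ is clean and $H$ contains $\pi^T(s)$ or $\pi^{2T}(s)$.

**Lemma 5.** *Let $m\ge100$ be a multiple of $10$, let $T\le m/20$, and let $\pi$ be uniformly random. Suppose an algorithm asks at most $Q$ questions of the form "is $\pi(u)=v$?" in $r$ rounds, and outputs a set $H$ with $|H|\le m/1000$. Then the expected fraction of starts caught by $H$ is at most*

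$$0.008+\frac{232Q}{m^2}+\min\Big\{\frac rT,\frac{24Q}{km}\Big\}.$$

We may assume that $p\le p_0$ for a small constant $p_0$, that $\delta\le1/4$, and that $\lambda\le p/9$. Indeed, if $p>p_0$, replace $(p,\delta)$ by $(p_0,\delta p/p_0)$. This preserves the required accuracy and changes $N$ and $D$ by constant factors.

**The instance.** For $T$ with $10^5T^3\le N$, set

$$k=\Big\lfloor\frac N{10^5T^3}\Big\rfloor,\quad m=10\Big\lfloor\frac{kT}{200p}\Big\rfloor,\quad\rho=1-\frac1{4T},\quad A^2=\frac p{9\lambda},\quad B=64\delta T.$$

Then $m=\Theta(D/T^2)$, $\rho^{2T}\ge1/2$ and $A\ge\max\{1,B\}$. With orthonormal vectors $e_0,\dots,e_m$, define

$$q_v=\begin{cases}e_v-Be_0/A,&v\le k,\\ e_v-\rho\, e_{\pi^{-1}(v)},&v>k,\end{cases}\qquad z_v^\pm=\frac{e_0/A\pm q_v}3 .$$

The $n=2m$ examples have labels $\pm1$ and feature vectors $\pm z_v^\pm$, all of norm at most $1$. A kernel entry between examples at $u$ and $v$ is determined by the two questions "$\pi(u)=v$?" and "$\pi(v)=u$?".

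Write $w=3(A\xi e_0+\sum_{v\ge1}u_ve_v)$. Its regularizer is $\frac p2\xi^2+\frac{9\lambda}2\|u\|^2$. Its margins are $\xi\pm d_v$, where

$$d_v=u_v-B\xi\quad(v\le k),\qquad d_v=u_v-\rho u_{\pi^{-1}(v)}\quad(v>k).$$

Take $\xi=1$ and $u_v=B\rho^j$, where $j$ is the distance from $v$ back to the nearest start. Put $u_v=0$ on cycles without starts. Then every margin equals $1$ and $\|u\|^2\le4TkB^2$. Hence $P_*\le p/2+\delta p\le p$ for every $\pi$.

**An accurate solution reveals the paths.** Suppose the output $w$ satisfies (1), and let $\mathcal L$ be its average hinge loss. Since $\xi^2\ge2\xi-1$,

$$\mathcal L+\tfrac{9\lambda}2\|u\|^2+p(\xi-1)\le2\delta p.$$

The average margin is $\xi$, so $\mathcal L\ge(1-\xi)_+$. It follows that $|\xi-1|\le2\delta$, and then that $\mathcal L+\frac{9\lambda}2\|u\|^2\le4\delta p$. Consequently,

$$\|u\|^2\le\frac{\delta p}\lambda,\qquad\sum_v(|d_v|-2\delta)_+\le8\delta pm. \tag{12}$$

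From the output coefficients, form $b_v=(\alpha_v^+-\alpha_v^-)/9$. Then

$$u_v=b_v-\rho\,\mathbf 1[\pi(v)>k]\,b_{\pi(v)},$$

so $\|b\|\le\|u\|/(1-\rho)=4T\|u\|$. The set $H=\{v:|b_v|\ge2\delta T^2\}$ depends only on the output. By (12), for small $p_0$,

$$|H|\le4N/T^2\le8\cdot10^5kT\le m/1000.$$

On unsuccessful runs where $H$ is larger than $m/1000$, replace it by the empty set.

For a clean start $s$, write $v_j=\pi^j(s)$. By (12) and disjointness, all but at most $2pm/T\le k/10$ clean starts satisfy $\sum_{j<2T}(|d_{v_j}|-2\delta)_+\le4\delta T$. For such a start, $\sum_{j<2T}|d_{v_j}|\le8\delta T$. Therefore

$$u_{v_j}\ge\rho^jB\xi-8\delta T\ge8\delta T\qquad(0\le j<2T).$$

Telescoping gives

$$b_{v_T}-\rho^Tb_{v_{2T}}=\sum_{j=T}^{2T-1}\rho^{j-T}u_{v_j}\ge4\delta T^2,$$

so $H$ catches $s$.

A start fails to be clean with probability at most $2Tk/(m-2T)\le0.01$. An algorithm that succeeds with probability $2/3$ therefore catches an expected fraction at least $\frac23\cdot\frac9{10}-0.01>\frac12$ of the starts.

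With $T=4r$, Lemma 5 now forces $\Omega(m^2)=\Omega(D^2/r^4)$ kernel evaluations. With $T=1$, it forces $\Omega(km)=\Omega(ND)$ evaluations for any number of rounds. Dividing by the column length $2m$ gives the bounds for landmarks.

**Proposition 3.** *For all $r$, $M_r\ge cN$ and $Q_r\ge cND$. For $r\le cN^{1/3}$, also $M_r\ge cD/r^2$ and $Q_r\ge cD^2/r^4$.*

### The Main Result

For a given $r$, choose $s=r/\operatorname{polylog}D$ in Propositions 1 and 2. If $r$ is too small to allow $s\ge2$, the one-round bounds of Proposition 2 suffice. Together with Lemma 4 and Proposition 3, this proves our theorem.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<p\le1$, $0<\lambda\le cp$ and $0<\delta\le c$, and put $N=p/(\lambda\delta)$ and $D=1/(\lambda\delta)$.*

*(i) If $1\le r\le cN^{1/3}$, then*

$$M_r=\tilde\Theta\Big(N+\frac D{r^2}\Big),\qquad Q_r=\tilde\Theta\Big(ND+\frac{D^2}{r^4}\Big).$$

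*(ii) If $r\ge N^{1/3}\log^CD$, then $M_r=\tilde\Theta(N)$ and $Q_r=\tilde\Theta(ND)$.*

*The lower bounds hold without logarithmic losses.*

**Remark:** The sampling method of Li et al. (2016) uses two rounds. In the worst case it therefore needs $\Omega(D)$ landmarks, however its first step is regularized. This does not conflict with the gains observed on particular data sets.

The transition in Theorem 1 can be abrupt. For $p=N^{-2}$, a polylogarithmic increase in the number of rounds lowers the landmark count from about $N^{7/3}$ to about $N$.

For data with margin $\gamma$, take $\lambda=\epsilon\gamma^2$, $p=\epsilon/2$ and constant $\delta$. Then $r$ rounds give training error at most $\epsilon$ with

$$\tilde O\Big(\frac1{\gamma^2}+\frac1{\epsilon\gamma^2r^2}\Big)\text{ landmarks},\qquad\text{or}\qquad\tilde O\Big(\frac1{\epsilon\gamma^4}+\frac1{\epsilon^2\gamma^4r^4}\Big)\text{ kernel evaluations}.$$

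At $r=1$, the landmark count matches that of Balcan et al. (2006) up to logarithms. Our lower bounds concern the SVM objective, and we do not claim that these two expressions are optimal for classification error alone.

## Conclusions

We have determined, up to logarithmic factors, how the landmarks and kernel evaluations needed by a kernel SVM depend on the number of refinement rounds. The avoidable parts of the two costs decay as $1/r^2$ and $1/r^4$, and vanish after about $N^{1/3}$ rounds. Sampling from the dual solution is a nearly optimal way to choose landmarks, provided that it is repeated.

These are worst-case query bounds, and we report no experiments. It remains open to remove the logarithmic factors, and to determine the trade-off for particular kernels such as the Gaussian, where an algorithm may also use the coordinates of the data.

## Supplement

### Proof of Lemma 1

(a) We have

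$$(1-\tau-u)_+\le\ell(u)\le(1-u)_++\mathbb E(\theta-1)_+,$$

and $\mathbb E(\theta-1)_+=\eta2^{-L}\le\tau p$. Both inequalities follow.

(b) The identity is the optimality condition on the subspace. It implies $\operatorname{avg}a_i\langle w,z_i\rangle=\lambda\|w\|^2$. Since $\ell(u)\ge a(1-\tau-u)$ for $a\in[0,1]$, we obtain

$$(1-\tau)\operatorname{avg}a_i\le R(w)+\lambda\|w\|^2\le2F(w).$$

(c) The left side is nonnegative, so assume $a'>4a$. The interval $[u-\eta,u]$ contains at most two thresholds, so $\Pr(\theta\ge u-\eta)\le4a$. Hence $u'<u-\eta$. The left side equals $\int_{u'}^u(a'-\Pr(\theta>x))\,dx$. The integrand is nonnegative throughout, and is at least $a'-4a$ on $[u-\eta,u]$. ∎

### Proof of Lemma 2

We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_j$ be independent, symmetric and centered, with $\lambda_{\max}(X_j)\le1$ and $\sum_j\mathbb EX_j^2\preceq\Gamma$. For $t\ge\|\Gamma\|^{1/2}+1/3$, it states that

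$$\Pr\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big)\le\frac{4\operatorname{tr}\Gamma}{\|\Gamma\|}\exp\Big(\frac{-t^2/2}{\|\Gamma\|+t/3}\Big).$$

Put $\sigma=20\log(eb)/b$. Since $\zeta\le1$, we may assume $\sigma\le1$. Define

$$\Sigma=\sum_iq_iz_iz_i^\top,\qquad A=\Sigma(\Sigma+\sigma I)^{-1},\qquad x_j=(\Sigma+\sigma I)^{-1/2}z_{i_j},$$

and let $X_j=A-x_jx_j^\top$. Then $\mathbb EX_j^2\preceq A/\sigma$.

Take $\Gamma=(b/\sigma)A'$, where $A'$ is $A$ with one largest eigenvalue raised to $1$. Then $\operatorname{tr}A'\le2/\sigma$. For $t=b/2$, the failure probability is at most $(8/\sigma)e^{-b\sigma/10}\le1/b$.

Outside that event, let $\|u\|\le1$ be orthogonal to the sample. Testing $\sum_jX_j$ on $(\Sigma+\sigma I)^{1/2}u$ gives $u^\top\Sigma u\le(u^\top\Sigma u+\sigma)/2$. Thus $\zeta\le\sigma$, and $\mathbb E\zeta\le\sigma+1/b$. ∎

### Proof of Lemma 4

We use the following consequence of Srebro et al. (2010, Theorem 1). Consider linear predictors of norm at most $\varrho$ on inputs of norm at most $1$. Let the loss be nonnegative, $H$-smooth in the prediction, and at most $b$ on this class. With probability at least $0.96$, every predictor has population loss at most twice its empirical loss plus $C(H\varrho^2\log^3n'+b)/n'$.

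Let $\psi(u)=\tau^{-1}\int_{1-\tau}^1(\theta-u)_+\,d\theta$. This loss is convex and $(1/\tau)$-smooth, and lies between $(1-\tau-u)_+$ and $(1-u)_+$. Let $J$ and $\widehat J$ be the full and sampled objectives with loss $\psi$. Then

$$(1-\tau)^2P(w/(1-\tau))\le J(w)\le P(w), \tag{13}$$

and the same holds for $\widehat P$ and $\widehat J$.

Let $w^\circ$ minimize $J$, and put $u_i=\langle w^\circ,z_i\rangle$. As in Lemma 1(b), $\operatorname{avg}|\psi'(u_i)|\le3p$. Hence $\mathbb E\|\nabla\widehat J(w^\circ)\|^2\le3p/n'\le3\lambda\tau p$. Also $\mathbb E\widehat P(w_*)\le p$. By Markov's inequality, with probability at least $0.945$,

$$\min\widehat P\le40p,\qquad\|\nabla\widehat J(w^\circ)\|^2\le100\lambda\tau p.$$

Let $w=w^\circ+d$ be as in the statement. The sampled version of (13) gives $\widehat J(w)-\widehat J(w^\circ)\le81\tau p$.

Let $\mathcal B(d)$ and $\widehat{\mathcal B}(d)$ be the full and sampled averages of the nonnegative loss

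$$\psi(u_i+\langle d,z_i\rangle)-\psi(u_i)-\psi'(u_i)\langle d,z_i\rangle .$$

We have

$$\widehat J(w)-\widehat J(w^\circ)=\langle\nabla\widehat J(w^\circ),d\rangle+\tfrac\lambda2\|d\|^2+\widehat{\mathcal B}(d).$$

Young's inequality then gives $\frac\lambda4\|d\|^2+\widehat{\mathcal B}(d)\le181\tau p$.

Apply the quoted bound with $\varrho^2=724\tau p/\lambda$, $H=1/\tau$ and $b=\varrho^2/(2\tau)$. It gives $\mathcal B(d)=O(\tau p)$ simultaneously for all such $d$. Thus

$$J(w)-J(w^\circ)=\tfrac\lambda2\|d\|^2+\mathcal B(d)=O(\tau p),$$

and (13) completes the proof. ∎

### Proof of Lemma 5

Fix the algorithm's random bits. We answer the questions of each round one at a time and disclose some extra information. A link $u\to\pi(u)$ is *open* once it has been disclosed.

Skip a question $(u,v)$ if it is repeated, or if the link out of $u$ or into $v$ is open. Its answer is then already known. Otherwise, proceed as follows.

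- A positive answer opens the link.
- After a negative answer, first open the link into $v$ if $v$ has been the second element of $m/10$ negative answers.
- Then open the link out of $u$ if $u$ has been the first element of $m/10$ negative answers.

Stop the experiment if at least $m/4$ links become open. Given the record of disclosures, $\pi$ is uniform among the permutations consistent with it.

**Undisclosed links are unlikely.** Condition on a record and on at most $2T$ further links. Suppose that neither the link out of $u$ nor the link into $v$ is known.

Given a consistent permutation with $\pi(u)=v$, exchange the images of $u$ and of another point $u'$ whose link is unknown. There are at least $0.6m-1$ choices of $u'$. At most $2m/10$ of them contradict a negative answer. The original permutation and $u'$ can be recovered from the result. Therefore

$$\Pr(\pi(u)=v\mid\text{conditioning})\le4/m. \tag{14}$$

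Positive answers thus open at most $4Q/m$ links in expectation. Each of the other two rules opens at most $10Q/m$. The expected number of open links is at most $24Q/m$, and the experiment stops early with probability at most $96Q/m^2$.

**The rest of a path is unpredictable.** Fix a start $s$ and write $v_j=\pi^j(s)$. Let $f$ be the first index for which the link out of $v_f$ is not open, with $f=\infty$ if there is none. Call $v_f$ the *frontier*. For $f<j\le2T$ and any point $x$, we claim that

$$\Pr(s\text{ is clean and }v_j=x\mid\text{record})\le4/m. \tag{15}$$

Follow open links backward from $x$ as far as possible. If the event can occur, this ends after some $l\le j-f-1$ steps, at a point $x'$ determined by the record. The event requires the path to enter $x'$ for the first time at step $j-l$. Condition on the preceding steps and apply (14). This proves (15).

At the end of the experiment, $H$ is determined by the record. By (15), the probability that $f<T$ and $s$ is caught is at most $2\cdot(m/1000)\cdot(4/m)=0.008$. It remains to bound the probability that $s$ is clean and $f\ge T$. We do so in two ways.

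**A bound for any number of rounds.** If $f\ge T$, the link out of $s$ is open. Averaged over the $k$ starts, this has probability at most $24Q/(km)$.

**A bound for $r$ rounds.** For the fixed start $s$, process last in each round the questions whose first element is the frontier at the beginning of that round. This reordering does not change the algorithm's output.

Call it an *accident* if the rule that opens incoming links opens the link out of the current frontier. By (14), an accident occurs with probability at most $(10Q/m)(4/m)=40Q/m^2$.

Without accidents, a link out of the current frontier is opened at most once per round. Indeed, it can be opened only while the postponed questions are processed, and all remaining questions of that round are then skipped.

Any other newly opened link leaves the frontier unchanged. By (15), applied to the updated record, the probability that $s$ is clean and this link is among the first $T$ links of its path is at most $4T/m$. The expected number of such links is therefore at most $96TQ/m^2$.

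If $f\ge T$, all of the first $T$ links are open. Markov's inequality gives

$$\Pr(s\text{ is clean and }f\ge T)\le\frac rT+\frac{96Q}{m^2}+\frac{40Q}{m^2}.$$

Adding $0.008$ and the probability of stopping early to either bound proves the lemma. ∎
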